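\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\clip}{\mathrm{clip}}

\title{Minimax Regret of Online Kernel Selection\\ with Memory Sublinear in the Number of Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online kernel selection asks a learner to predict $T$ labels nearly as well as the best function in any of $K$ kernel spaces. We determine, up to logarithmic factors, the minimax regret of learners that keep $S$ bits between rounds, for all $K$, $T$ and $S$. Against an oblivious adversary and competitors of constant norm, it is $\sqrt T+\sqrt{KT/S}+T/\sqrt S$ for the hinge loss and $\sqrt T+\sqrt{KT/S}+T/S$ for the logistic loss, capped at $T$. Thus the cost of finding a kernel and the cost of representing a function add, and learning remains possible with far fewer bits than kernels. The upper bounds hold against convex combinations of functions from all $K$ spaces, and they have small-loss versions. In particular, they extend the optimal memory--regret trade-off for expert advice from the best expert to the convex hull of the experts, at the price of the last term. The lower bounds hold for arbitrary algorithms and a competitor from a single space. Our algorithmic framework monitors random features at many time scales. A margin argument shows that each scale leaves few features for the next one to store.
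\end{abstract}

\section{Introduction}

In online kernel selection (OKS), a learner is given kernels $\kappa_1,\ldots,\kappa_K$ with reproducing kernel Hilbert spaces $\mathcal H_1,\ldots,\mathcal H_K$. In round $t$ it sees an instance $x_t$, predicts $\hat y_t$, and then sees the label $y_t$. Its regret against a function $f$ is
$$
\Reg(f)=\sum_{t=1}^T\ell(\hat y_t,y_t)-L_T(f),\qquad L_T(f)=\sum_{t=1}^T\ell(f(x_t),y_t).
$$
With unlimited memory, regret $\tilde O(U\sqrt T)$ is achievable against every $f$ of norm at most $U$ in any of the spaces \cite{FKMS}.

Li and Liao \cite{LL22,LL24} asked how the regret depends on the memory, the horizon, the number of kernels and the complexity of the data. They measured memory through the number $B$ of stored examples. This leaves two gaps. First, a lower bound for buffers says nothing about sketches or other uses of the same memory. Second, their algorithms keep a weight for every kernel, so they cannot run when the dictionary is larger than the memory. Such dictionaries arise, for example, when there is one kernel for each small group of attributes. We therefore count memory in bits and ask two questions.
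\begin{enumerate}[\textbf{Q}1]
\item What is the least regret that any algorithm with $S$ bits of memory can guarantee?
\item Is learning possible when $S\ll K$, and does the cost of searching for a kernel multiply the cost of learning with it?
\end{enumerate}

We answer both up to powers of $\ln(KTS)$, which $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide. Our main results are the following.
\begin{enumerate}[1)]
\item For the hinge loss, the minimax regret is (Theorems \ref{thm:hinge} and \ref{thm:hingelb})
\begin{equation}\label{eq:main1}
\tilde\Theta\left(\min\left\{T,\ U\sqrt T+U\sqrt{\frac{KT}{S}}+\frac{UT}{\sqrt S}\right\}\right).
\end{equation}
The three-term upper bound holds for every convex Lipschitz loss.
\item For the logistic loss, the minimax regret is (Theorems \ref{thm:smooth} and \ref{thm:smoothlb})
\begin{equation}\label{eq:main2}
\tilde\Theta\left(\min\left\{T,\ U\sqrt T+U\sqrt{\frac{KT}{S}}+\frac{U^2T}{S}\right\}\right).
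\end{equation}
The algorithm applies to every smooth convex Lipschitz loss.
\item Suppose $S$ exceeds $U^2$ by a polylogarithmic factor. Then in both sums $T$ can be replaced by $L_T(f)$, at an additive cost $\tilde O(U^2(1+K/S))$. For the hinge loss, this is optimal at every loss level.
\end{enumerate}
The upper bounds hold against all $f=\sum_if_i$ with $\sum_i\|f_i\|_{\mathcal H_i}\le U$, while the lower bounds use a competitor from one space. So multiple kernel learning and kernel selection have the same rates.

Equations \eqref{eq:main1} and \eqref{eq:main2} answer \textbf{Q}1. For \textbf{Q}2, take the hinge loss and constant $U$. Up to logarithms, average regret $\varepsilon$ is achievable exactly when
$$
S\ge\varepsilon^{-2},\qquad T\ge\varepsilon^{-2},\qquad ST\ge K\varepsilon^{-2}.
$$
Learning with one kernel takes $\varepsilon^{-2}$ bits for $\varepsilon^{-2}$ rounds, so trying the kernels in turn would take $ST\approx K\varepsilon^{-4}$. Our results show that searching among $K$ infinite-dimensional spaces costs no more than searching among $K$ fixed experts.

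\section{Related Work}

For buffers of $B$ examples, the worst-case regret has order $\sqrt T+T/\sqrt B$ \cite{LL22}. The starting point of this paper is \cite{LL24}. It proves a hinge-loss bound with leading term $U\sqrt{K/B}$ times the kernel alignment. For a class of smooth losses it proves a bound with leading term $UL_T(f)/\sqrt B$, provided that $K$ is at most the input dimension. Raker \cite{SCG} keeps random features for every kernel, so its approximation term is of order $T\sqrt{K/S}$. Graph feedback \cite{GS} reduces the number of kernels evaluated per round, but still keeps a model for each. None of these results applies when $S\ll K$.

Sublinear memory is well understood for prediction with $K$ experts. Srinivas et al.\ \cite{SWXZ} proved the lower bound $\Omega(\sqrt{KT/S})$. Following Peng and Zhang \cite{PZ}, Peng and Rubinstein \cite{PR} matched it up to logarithms against oblivious adversaries. Recent work treats sliding windows \cite{BGWWZ} and limits on the number of experts ever followed \cite{AFKKST}. These algorithms compete with one expert, whose loss can be read in every round. A kernel has no such loss until a model has been trained for it. Online gradient boosting \cite{BHKL} reaches convex hulls, but uses polynomially many base learners in $1/\varepsilon$. For i.i.d.\ data, memory--sample trade-offs for sparse linear models appear in \cite{SD,BBS}. The algorithms there need isotropic features, or special classes or distributions.

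We borrow several ideas. Keeping the gradients uncorrelated with a kernel space is the approach of defensive forecasting \cite{Vovk}, and our clipping is a form of the reduction in \cite{CO}. The counters are sample-and-hold \cite{EV} with signed updates \cite{CCD}. Norms are tested by random projections, as in \cite{AMS}. The covering step is Maurey's sampling argument, as used for margin bounds in \cite{SFBL}. That a random sample of constraints leaves few violators goes back to Clarkson \cite{Clarkson}. Multiple time scales, and watching an expert before using it, appear in \cite{PR}. Gradient hints come from \cite{RS}. Lemma \ref{lem:search} is a variant of the hide-and-seek bound \cite{Shamir} and is related to \cite{ACT}. The new step is an induction over scales, in which a margin bound at each scale controls the memory at all larger ones.

\section{Problem Setup}

The examples $(x_t,y_t)$, $t\in[T]$, are fixed before learning starts. We assume that $\kappa_i(x,x)\le1$, that $U\ge2$, and that $\ell(\cdot,y)$ is convex and $1$-Lipschitz. The hinge loss is $(1-y\hat y)^+$ and the logistic loss is $\ln(1+e^{-y\hat y})$, with $y\in\{-1,1\}$. Let
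$$
\mathbb H_i=\{f\in\mathcal H_i:\|f\|_{\mathcal H_i}\le U\},\qquad
\mathbb F=\Big\{\sum_{i=1}^Kf_i:\ \sum_{i=1}^K\|f_i\|_{\mathcal H_i}\le U\Big\}.
$$
Then $\mathbb F$ contains every $\mathbb H_i$, and $|f(x)|\le U$ for $f\in\mathbb F$.

\begin{definition}[Memory Budget]\label{def:memory}
An $S$-bit algorithm has states $M_t\in\{0,1\}^S$, with $M_0$ fixed, and a read-only random source $\omega$ that is independent of the data. The prediction $\hat y_t$ is a measurable function of $(t,M_{t-1},x_t,\omega)$, and $M_t$ is a measurable function of $(t,M_{t-1},x_t,y_t,\omega)$.
\end{definition}

The minimax regret is the least bound on $\E[\Reg(f)]$ that $S$-bit algorithms can guarantee for all sequences and competitors, for the worst family of $K$ kernels.

Computation within a round is not charged. The source $\omega$ lets an algorithm regenerate a random feature from its index. If examples have $d$-bit descriptions, $\omega$ can be removed by Newman's nonconstructive argument \cite{Newman}. Indeed, our predictions lie in $[-2U,2U]$. By Hoeffding's inequality, some fixed list of $O(dU^2T^3)$ values of $\omega$ reproduces the expected total loss to within $1$ on all $2^{dT}$ sequences. A random position in this list takes $O(\ln(dUT))$ bits of state.

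We write $\clip$ for the projection onto $[-1,1]$, and
$$
\bar K=1+K/S,\qquad \Lambda=\lceil C_0\ln(2KTS)\rceil .
$$
Here and below, $C_0,C_1,C_2$ are sufficiently large absolute constants, chosen in this order. Some results use the following condition.

\begin{assumption}\label{ass:S}
$S\ge C_2U^2\Lambda^{14}$.
\end{assumption}

When it fails, \eqref{eq:main1} and \eqref{eq:main2} are $\tilde\Theta(T)$, which is attained by always predicting $0$.

\section{Algorithmic Framework}

We reduce OKS to a \emph{balancing game}. Instances $x_t$ and hints $h_t\in\{-1,0,1\}$ are fixed in advance. In round $t$ the player sees $x_t$ and plays $u_t\in[-1,1]$. It then receives $h_t$ and a sign $g_t\in\{-1,0,1\}$. The sign is an arbitrary fixed function of $u_1,\ldots,u_t$, subject to
\begin{equation}\label{eq:boundary}
g_tu_t\ge0\quad\text{whenever }|u_t|=1.
\end{equation}
For an interval $I$ of rounds and a function $\psi$, let
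$$
\mathbf G_i(I)=\sum_{t\in I}g_t\kappa_i(x_t,\cdot)\in\mathcal H_i,\qquad G_\psi(I)=\sum_{t\in I}g_t\psi(x_t).
$$
Let $V=\sum_t|g_t|$ and $W=|\{t:g_t\ne h_t\}|$.

\begin{theorem}\label{thm:balance}
If $S\ge C_1\Lambda^8$, there is an $S$-bit player such that, with probability at least $1-T^{-2}$,
$$
\max\Big\{\sum_{t=1}^Tg_tu_t,\ \max_{i\in[K]}\|\mathbf G_i([T])\|\Big\}
=O\left(\Lambda^6\Big(\sqrt{\bar KV}+\frac{W}{\sqrt S}\Big)\right).
$$
\end{theorem}

We describe the player without a memory limit, and show that it rarely needs more than $S$ bits. Its parameters are
$$
b=\left\lfloor\sqrt{S/(C_1\Lambda^6)}\right\rfloor\ge\Lambda,\quad p=32\Lambda,\quad a_j=7j+1,\quad
\lambda=4608\Lambda b^2\ln(2T+1)+\Lambda=O(\Lambda^2b^2).
$$
Let $J$ be the least positive integer with $8^Jb^2\ge Kp$, and let $\bar r=\lceil\log_2\lambda\rceil\le\Lambda$. Since $8^J\le8K$, we have $a_J+3\le\Lambda/2$.

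The player works in \emph{epochs} with parameters $m=\Lambda,2\Lambda,4\Lambda,\ldots$. Each epoch starts with empty memory and fresh randomness. Within it, define the \emph{charge} of a round and the thresholds
$$
e_t=\frac{|g_t|}{m}+\frac{\I_{g_t\ne h_t}}{b}\le\frac2\Lambda,\qquad e(I)=\sum_{t\in I}e_t,\qquad \theta_j=8^j\Lambda m .
$$
For each \emph{level} $j=0,\ldots,J$, the rounds are cut into consecutive \emph{$j$-blocks}. A $j$-block ends as soon as its charge reaches $\theta_j$, so its charge is at most $\theta_j+1$. The epoch is a single $J$-block.

The four lemmas below concern one epoch, conditionally on the past. In them, ``with high probability'' means with probability at least $1-e^{-\Lambda/2}$.

\subsection{Prediction with Active Features}

To draw a \emph{feature of kernel $i$}, take a centered Gaussian process $z$ with covariance $\kappa_i$. Let $\psi(x)$ be $\clip(z(x)/\sqrt\Lambda)$, rounded down to a multiple of $1/m$. Call this law $\pi_i$, and let $\pi=\frac1K\sum_i\pi_i$. For signs and an interval that are independent of $\psi\sim\pi_i$,
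\begin{equation}\label{eq:anti}
\Pp\left[G_\psi(I)\ge\frac{\|\mathbf G_i(I)\|}{2\sqrt\Lambda}-e(I)\right]\ge\frac14 .
\end{equation}
Indeed, $\sum_{t\in I}g_tz(x_t)$ is Gaussian with standard deviation $\|\mathbf G_i(I)\|$, and is at least half of that with probability above $0.3$. Clipping occurs with probability at most $2Te^{-\Lambda/2}\le0.05$, and rounding costs at most $e(I)$.

The source $\omega$ defines a \emph{table} of independent features, which the player refers to by index:
\begin{itemize}
\item for $j<J$, a set $A_j$ of $8^jb^2$ features drawn from $\pi$;
\item a set $A_J$ with $p$ features of each kernel, so that $|A_J|\le8^Jb^2$;
\item for each $i\in[K]$ and $r\in[\bar r]$, $2^rp$ \emph{workers} and $2^rp$ \emph{probes} drawn from $\pi_i$.
\end{itemize}

At any time a few features are \emph{active}. An active feature has a score $q_\psi$, which starts at $0$ on activation. There is one further score $q_0$, initially $0$. The play and the updates are
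\begin{align}
u_t&=\clip\Big(-\sum_{\psi\text{ active}}e^{(q_\psi-q_0)/m}\psi(x_t)\Big),\label{eq:play}\\
q_\psi&\leftarrow\Big(q_\psi+g_t\psi(x_t)-\frac{|g_t|}{m}\Big)^+,\qquad
q_0\leftarrow\Big(q_0+\frac{\lfloor mg_tu_t\rfloor-|g_t|}{m}\Big)^+.\label{eq:scores}
\end{align}

\begin{lemma}\label{lem:active}
If $I$ lies within one period of activity of $\psi$, then $G_\psi(I)\le e(I)+\theta_0-1$. Moreover, the sum of $g_tu_t$ over the epoch is at most $3\theta_J$.
\end{lemma}

\subsection{Monitoring at Many Scales}

For $\psi\in A_j$ we would like to know
$$
Q_\psi(t)=\max_I\big(G_\psi(I)-a_je(I)\big),
$$
where $I$ is empty or is an interval of the current $j$-block that ends at $t$. There are too many such numbers to store. Instead, $\psi$ has an integer counter $c_\psi$, which is $0$ at the start of the block. \emph{Only nonzero counters are stored.}

Let $d_j=mb\theta_j$. In round $t$, compute the integer $k=mb(g_t\psi(x_t)-a_je_t)$.
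\begin{itemize}
\item If $c_\psi>0$, set $c_\psi\leftarrow(c_\psi+k)^+$.
\item If $c_\psi=0$ and $k>0$, toss $k$ coins with head probability $\Lambda/d_j$. If there is a head and the first is toss number $k'$, set $c_\psi\leftarrow k-k'+1$.
\end{itemize}
The feature \emph{fires} when $c_\psi>d_j$. It is then not monitored for the rest of the block. If $j<J$, it is active for the rest of the block. If $j=J$, it \emph{opens} its kernel, unless that kernel is already open.

\begin{lemma}\label{lem:counter}
With high probability, the following hold after every round $t$ and for every level $j$.
\begin{enumerate}[(a)]
\item Every $\psi\in A_j$ that has not fired in the current block has $Q_\psi(t)<2\theta_j$.
\item At most $\Lambda+2\Lambda\sum_\psi\min\{Q_\psi(t)/\theta_j,1\}$ of these features have nonzero counters, where the sum is over the same features.
\end{enumerate}
\end{lemma}

The next lemma is the heart of the analysis. Level $k$ keeps every feature of $A_k$ balanced on intervals of charge about $\theta_k$. The signs depend on the table, but the possible sign sequences have a cover of logarithmic size $\lambda$, however long the interval is. So the balance extends from the random sample $A_k$ to all but $O(8^{j-k}\lambda)$ features of the larger sample $A_j$. The chance that level $j$ notices an imbalance of size $\theta_k$ is about $8^{k-j}\Lambda$, and the two powers of $8$ cancel.

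\begin{lemma}\label{lem:levels}
With high probability, for every $j$, at most $24\lambda$ features of $A_j$ fire in each $j$-block, and level $j$ always has $O(\Lambda^2\lambda)$ nonzero counters.
\end{lemma}

\subsection{Doubling the Features of a Kernel}

An open kernel goes through \emph{phases} $r=1,\ldots,\bar r$. During phase $r$, its $2^rp$ workers are active. For each of its $2^rp$ probes, the player stores $G_\psi(I)$, where $I$ is the phase so far. Probes are never active. The phase ends as soon as at least one eighth of its probes have $G_\psi(I)>3\theta_J$. Its workers and probes are then discarded, and phase $r+1$ begins if $r<\bar r$.

\begin{lemma}\label{lem:phases}
With high probability, (a) $O(\Lambda\lambda)$ workers and probes are in use at any time, and (b) $\|\mathbf G_i(I)\|=O(\Lambda^{3/2}\theta_J)$ for all $i\in[K]$, where $I$ is the epoch.
\end{lemma}

Algorithm \ref{alg} collects the steps. Activations and new phases take effect in the next round.

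\begin{algorithm}[ht]
\caption{One epoch of the balancing player}\label{alg}
\begin{algorithmic}[1]
\WHILE{rounds remain and the charge of the epoch is below $\theta_J$}
\STATE Receive $x_t$, play $u_t$ by \eqref{eq:play}, and receive $g_t,h_t$
\STATE Update the scores by \eqref{eq:scores}, the counters, and the sums of the probes
\STATE Advance each open kernel whose phase has ended
\STATE Activate the features that fire at levels $j<J$, and open the kernels of those that fire at level $J$
\STATE For each $j$ whose block has ended, deactivate $A_j$ and reset its counters
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{Applications}

A player becomes a learner as follows. Predict $\hat y_t=2Uu_t$, and let $\gamma_t$ be a subgradient of $\ell(\cdot,y_t)$ at $\hat y_t$. With independent $\xi_t$ uniform on $[0,1]$, set
\begin{equation}\label{eq:reduction}
\bar g_t=\begin{cases}0&\text{if }|u_t|=1\text{ and }\gamma_tu_t<0,\\ \gamma_t&\text{otherwise,}\end{cases}
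\qquad g_t=\mathrm{sign}(\bar g_t)\,\I_{\xi_t<|\bar g_t|}.
\end{equation}
Given the $\xi_t$, the sign $g_t$ is a fixed function of $u_t$ and satisfies \eqref{eq:boundary}.

\subsection{The Hinge Loss Function}

We run one player with all hints equal to $0$. Let $L^*=\inf_{f\in\mathbb F}L_T(f)$.

\begin{theorem}\label{thm:hinge}
For every convex $1$-Lipschitz loss, there is an $S$-bit algorithm with
$$
\forall f\in\mathbb F,\qquad\E[\Reg(f)]=\tilde O\Big(U\sqrt{\bar KT}+\frac{UT}{\sqrt S}\Big).
$$
For the hinge loss, under Assumption \ref{ass:S}, the same algorithm has
$$
\forall f\in\mathbb F,\qquad\E[\Reg(f)]=\tilde O\Big(U\sqrt{\bar KL^*}+\frac{UL^*}{\sqrt S}+U^2\bar K\Big).
$$
\end{theorem}

The algorithm does not need to know $L^*$. If $\kappa_i(x,x)=1$ for all $x$, then $\frac1T\sum_ty_t\kappa_i(x_t,\cdot)$ has norm at most $1$, and its hinge loss equals the kernel alignment $\mathcal A_{T,\kappa_i}$ of \cite{LL24}. So $L^*$ may then be replaced by $\mathcal A_{T,\kappa_i}$. The coefficient of the linear term has no factor $\sqrt K$; removing that factor was left open in \cite{LL24}.

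For the kernels $\kappa_i(x,x')=x_ix_i'$, the class $\mathbb F$ is an $\ell_1$ ball. We obtain a counterpart of Winnow \cite{Littlestone} that does not keep a weight for every attribute.

\begin{corollary}
Let $x_t\in[-1,1]^K$. The bounds of Theorem \ref{thm:hinge} hold against all linear functions with $\|w\|_1\le U$. If one of them has $y_t\langle w,x_t\rangle\ge1$ for all $t$, and Assumption \ref{ass:S} holds, then the expected number of mistakes is $\tilde O(U^2(1+K/S))$.
\end{corollary}

Each term of Theorem \ref{thm:hinge} is necessary for some family of kernels.

\begin{theorem}[Lower Bound]\label{thm:hingelb}
Let $\ell$ be the hinge loss and let $L\in\{0,\ldots,T\}$. There are $K$ kernels and a random pair, consisting of a sequence of examples and an $f\in\bigcup_i\mathbb H_i$, such that $\E[L_T(f)]\le L$ and every $S$-bit algorithm has
$$
\E[\Reg(f)]=\Omega\left(\frac{\min\{L,\ U\sqrt{\bar KL}+UL/\sqrt S\}}{\sqrt{\ln(2TS)}}+\min\{T,U^2\bar K\}\right).
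$$
\end{theorem}

Taking $L=T$ gives \eqref{eq:main1}. If $S\ge U^2$, separate the cases $L\ge U^2\bar K$ and $L<U^2\bar K$. In both, the bound is $\tilde\Omega(\min\{T,U\sqrt{\bar KL}+UL/\sqrt S+U^2\bar K\})$, which matches the small-loss bound.

\subsection{Smooth Loss Functions}

For a smooth loss, two good learners have similar gradients, so one can supply hints to the other. We run $R=\lceil\log_2(2T)\rceil$ independent players with $\lfloor S/R\rfloor$ bits each. Player $r$ forms its own $\hat y^r_t$, $\bar g_t^r$ and $g_t^r$ by \eqref{eq:reduction}, and all players share the same $\xi_t$. The hint of player $r$ is $g_t^{r-1}$, where $g^0_t=\bar g^0_t=0$. The algorithm predicts
$$
\hat y_t=\sum_{r=1}^R\alpha_r\hat y_t^r,\qquad\alpha_r=\frac{2^{r-1}}{2^R-1}.
$$

\begin{theorem}\label{thm:smooth}
Suppose that $\ell'(\cdot,y)$ is $1$-Lipschitz and that Assumption \ref{ass:S} holds. Then, with $Z=T$,
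$$
\forall f\in\mathbb F,\qquad\E[\Reg(f)]=\tilde O\Big(U\sqrt{\bar KZ}+\frac{U^2Z}{S}+U^2\bar K\Big).
$$
For the logistic loss, the bound also holds with $Z=L_T(f)$.
\end{theorem}

The term $U^2L_T(f)/S$ decays faster than the lower bound $\Omega(UL_T(f)/\sqrt B)$ of \cite{LL24}. There is no conflict, because that bound concerns predictors of norm at most $U$ that are spanned by $B$ stored examples. For arbitrary algorithms, the following result completes \eqref{eq:main2}.

\begin{theorem}[Lower Bound]\label{thm:smoothlb}
For the logistic loss, there are $K$ kernels and a random pair, consisting of a sequence and an $f\in\bigcup_i\mathbb H_i$, such that every $S$-bit algorithm has
$$
\E[\Reg(f)]=\Omega\big(\min\{T,\ U\sqrt{\bar KT}+U^2T/S\}\big).
$$
\end{theorem}

\section{Conclusion}

The regret of kernel selection with $S$ bits has three parts: a statistical cost $\sqrt T$, a search cost $\sqrt{KT/S}$, and a representation cost. Only the last differs between the hinge and the logistic loss, and it does not grow with $K$ beyond logarithms.

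These results are information-theoretic. The logarithmic factors are large, and we have not bounded the time needed to evaluate Gaussian features of a general kernel. The rates are also worst-case over kernel families; when examples have short descriptions, storing them can be better. Two questions remain open here. One is the trade-off when the instances are chosen adaptively, since our covering argument needs them fixed in advance. The other is how the representation cost improves under eigenvalue decay when $S\ll K$.

\begin{thebibliography}{99}\small
\bibitem{ACT} J. Acharya, C. Canonne, H. Tyagi. Distributed signal detection under communication constraints. COLT, 2020.
\bibitem{AMS} N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. JCSS, 1999.
\bibitem{AFKKST} H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, K. Talwar. A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.
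\bibitem{BHKL} A. Beygelzimer, E. Hazan, S. Kale, H. Luo. Online gradient boosting. NeurIPS, 2015.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BGWWZ} V. Braverman, S. Garg, C. Wang, D. Woodruff, S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.
\bibitem{BBS} G. Brown, M. Bun, A. Smith. Strong memory lower bounds for learning natural models. COLT, 2022.
\bibitem{Clarkson} K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.
\bibitem{CCD} E. Cohen, G. Cormode, N. Duffield. Don't let the negatives bring you down: sampling from streams of signed updates. SIGMETRICS, 2012.
\bibitem{CO} A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
\bibitem{EV} C. Estan, G. Varghese. New directions in traffic measurement and accounting. SIGCOMM, 2002.
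\bibitem{FKMS} D. Foster, S. Kale, M. Mohri, K. Sridharan. Parameter-free online learning via model selection. NeurIPS, 2017.
\bibitem{GS} P. Ghari, Y. Shen. Online multi-kernel learning with graph-structured feedback. ICML, 2020.
\bibitem{LL22} J. Li, S. Liao. Worst-case regret analysis of computationally budgeted online kernel selection. Machine Learning, 2022.
\bibitem{LL24} J. Li, S. Liao. Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916, 2024.
\bibitem{Littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning, 1988.
\bibitem{Newman} I. Newman. Private vs.\ common random bits in communication complexity. Information Processing Letters, 1991.
\bibitem{PR} B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.
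\bibitem{PZ} B. Peng, F. Zhang. Online prediction in sub-linear space. SODA, 2023.
\bibitem{RS} A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.
\bibitem{SFBL} R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. Annals of Statistics, 1998.
\bibitem{Shamir} O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
\bibitem{SCG} Y. Shen, T. Chen, G. Giannakis. Random feature-based online multi-kernel learning in environments with unknown dynamics. JMLR, 2019.
\bibitem{SWXZ} V. Srinivas, D. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. STOC, 2022.
\bibitem{SD} J. Steinhardt, J. Duchi. Minimax rates for memory-bounded sparse linear regression. COLT, 2015.
\bibitem{Vovk} V. Vovk. Competitive on-line learning with a convex loss function. arXiv:cs/0506041, 2005.
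\end{thebibliography}

\appendix
\renewcommand\thesection{A.\arabic{section}}
\section*{Appendix}

The size $n_{\rm tab}$ of the table is bounded by a fixed polynomial in $K,S,\Lambda$. We take $C_0$ so large that each of the fixed polynomials in $K,T,S,\Lambda$ that occur below is at most $e^{\Lambda/2}$. So polynomially many events of probability $O(e^{-\Lambda})$ can all be excluded with high probability. We also use that a sum $X$ of independent indicators satisfies $\E e^X\le e^{2\E X}$, and hence
\begin{equation}\label{eq:chernoff}
\Pp[X\ge2\E X+s]\le e^{-s}.
\end{equation}
Lemmas \ref{lem:cover} and \ref{lem:search} are proved in Section \ref{sec:aux}.

\section{Proof of Lemma \ref{lem:active}}

Let $\Phi=e^{q_0/m}+\sum_{\psi\text{ active}}e^{q_\psi/m}$. We have $e^{v-v^2}\le1+v$ for $|v|\le1/2$, and $e^{v^+}\le1+e^v$ for all $v$. So the update \eqref{eq:scores} increases $\Phi$ by at most
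$$
1+n_{\rm tab}+\frac{g_t}{m}\Big(e^{q_0/m}u_t+\sum_{\psi\text{ active}}e^{q_\psi/m}\psi(x_t)\Big).
$$
By \eqref{eq:play}, the bracket is zero if $|u_t|<1$, nonpositive if $u_t=1$, and nonnegative if $u_t=-1$. By \eqref{eq:boundary}, the last term is therefore at most $0$. Activations add at most $n_{\rm tab}$ per round. Hence $\Phi\le1+T(1+2n_{\rm tab})\le e^{\Lambda-1}$, and every score is at most $m(\Lambda-1)\le\theta_0-1$.

At the end of $I$ we have $q_\psi\ge G_\psi(I)-e(I)$, which gives the first claim. If $I$ is the epoch, then $q_0\ge\sum_{t\in I}g_tu_t-2e(I)$, and $\theta_0+2(\theta_J+1)\le3\theta_J$. \qed

\section{Proof of Lemma \ref{lem:counter}}

For the analysis, give each monitored $\psi\in A_j$ a stack, empty at the start of the block. An increment $k>0$ pushes $k$ units, each marked independently with probability $\Lambda/d_j$. An increment $k<0$ pops $|k|$ units, or all of them if there are fewer. The height of the stack is $mbQ_\psi(t)$. The number of units at or above the lowest marked unit, taken as $0$ if no unit is marked, follows exactly the rule for $c_\psi$. So we may identify the two.

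Call a unit \emph{deep} if at least $d_j$ units lie above it. The feature fires exactly when a marked unit first becomes deep. Reveal the mark of a unit only when it first becomes deep. Marks affect the plays only through firings. Thus the table and the revealed marks determine the plays, the signs, the heights, and the next marks to be revealed. Conditionally on this information, the unrevealed marks are still independent with their original probabilities.

(a) If the height reaches $2d_j$ without a firing, then the first $d_j$ units revealed for this feature in this block were all unmarked. This has probability at most $(1-\Lambda/d_j)^{d_j}\le e^{-\Lambda}$.

(b) An unfired feature with a nonzero counter has an unrevealed marked unit. Its stack holds at most $\min\{mbQ_\psi(t),d_j\}$ unrevealed units. So the conditional mean of the total number of such marked units is at most $\Lambda\sum_\psi\min\{Q_\psi(t)/\theta_j,1\}$. Apply \eqref{eq:chernoff} with $s=\Lambda$.

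A union bound over features, blocks and rounds finishes the proof. \qed

\section{Proof of Lemma \ref{lem:levels}}

For $k<J$ and an interval $Y$, let
$$
\Delta_k(Y,\psi)=\max_{I\subseteq Y}\big(G_\psi(I)-(a_k+3)e(I)\big),
$$
where the maximum is over intervals, including the empty one.

\paragraph{Step 1: each level balances its own features.}
Assume the event of Lemma \ref{lem:counter}. Let $\psi\in A_k$ with $k<J$, and let $I$ be an interval of the epoch. Consider the part of $I$ in one $k$-block. Its rounds up to and including the firing of $\psi$, or all its rounds if $\psi$ does not fire, contribute at most $2\theta_k+1$ to $G_\psi-a_ke$. The later rounds contribute at most $\theta_0-1$, by Lemma \ref{lem:active}. So each block contributes at most $3\theta_k$. Since $I$ meets at most $e(I)/\theta_k+2$ blocks, every interval $Y$ of the epoch satisfies
\begin{equation}\label{eq:own}
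\Delta_k(Y,\psi)\le6\theta_k\quad\text{for all }\psi\in A_k .
\end{equation}

\paragraph{Step 2: the balance extends to larger samples.}
We claim that, with high probability, the table has the following property. For all $k<j\le J$, \emph{all} $g\in\{-1,0,1\}^T$, and all intervals $Y$ with $e(Y)\le2\theta_{k+1}$, condition \eqref{eq:own} implies
\begin{equation}\label{eq:few}
|\{\psi\in A_j:\Delta_k(Y,\psi)>8\theta_k\}|\le3\cdot8^{j-k}\lambda .
\end{equation}
Take the cover $\mathcal C$ of Lemma \ref{lem:cover} with $a=a_k+3$ and $\theta=\theta_{k+1}$. Its error is $\theta_k$. For $F\in\mathcal C$ and an interval $Y$, let
$$
B=\Big\{\psi:\max_{I\subseteq Y}F(I,\psi)>7\theta_k\Big\}.
$$
This set does not depend on the table. If the implication fails, then for some $F$ and $Y$ the set $B$ contains no feature of $A_k$ and more than $3\cdot8^{j-k}\lambda$ features of $A_j$.

Fix $B$. If $\pi(B)\ge\lambda/|A_k|$, the first event has probability at most $e^{-\lambda}$. Otherwise the expected number of features of $A_j$ in $B$ is $|A_j|\pi(B)\le8^{j-k}\lambda$; this also holds for $j=J$. The second event then has probability at most $e^{-\lambda}$, by \eqref{eq:chernoff}. Since $|\mathcal C|\le e^{\lambda-\Lambda}$, a union bound over $F,Y,j,k$ proves the claim.

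\paragraph{Step 3: counting.}
Level $0$ has only $b^2\le\lambda$ features, so let $j\ge1$. Fix a round $t$. For $k<j$, let $Y_k$ be the longest interval of the epoch that ends at $t$ and has charge at most $2\theta_{k+1}$. Let $E_k$ be the set in \eqref{eq:few} for $Y=Y_k$. By Steps 1 and 2, $|E_k|\le3\cdot8^{j-k}\lambda$.

The current $j$-block, up to round $t$, lies in $Y_{j-1}$. A feature that has fired in it had $Q_\psi>\theta_j=8\theta_{j-1}$ at that time, so it belongs to $E_{j-1}$. Hence at most $24\lambda$ features have fired.

Next fix $k_0<j$, and suppose that $\psi\in A_j$ lies in no $E_k$ with $k_0\le k<j$. Let $I$ attain $Q_\psi(t)$. Let $k\ge k_0$ be least with $e(I)\le2\theta_{k+1}$. Then $k<j$ and $I\subseteq Y_k$. Since $a_j-a_k-3\ge4$,
$$
0\le Q_\psi(t)\le8\theta_k-4e(I).
$$
If $k>k_0$, then $e(I)>2\theta_k$ and the right side is negative. So $k=k_0$ and $Q_\psi(t)\le\theta_{k_0+1}$.

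It follows that at most $\sum_{k\ge k_0}|E_k|\le4\cdot8^{j-k_0}\lambda$ features have $Q_\psi(t)>\theta_{k_0+1}$. Therefore
$$
\sum_{\psi\in A_j}\min\Big\{\frac{Q_\psi(t)}{\theta_j},1\Big\}
\le\frac{\theta_1}{\theta_j}|A_j|+\sum_{k=0}^{j-2}\frac{\theta_{k+2}}{\theta_j}\cdot4\cdot8^{j-k}\lambda
\le8b^2+256j\lambda .
$$
As $j\le\Lambda$, Lemma \ref{lem:counter}(b) finishes the proof. \qed

\section{Proof of Lemma \ref{lem:phases}}

(a) Take the cover $\mathcal C$ of Lemma \ref{lem:cover} with $a=0$ and $\theta=\theta_J$, and fix $F\in\mathcal C$. Write $n_r=2^rp\ge64\Lambda$. Call $(i,r)$ \emph{bad} if, for some interval $I$, the set $B=\{\psi:F(I,\psi)>\frac52\theta_J\}$ contains none of its workers and at least $n_r/8$ of its probes.

Pair each worker with a probe, and condition on the unordered pairs. For a given $I$, badness requires at least $n_r/8$ pairs with exactly one member in $B$, and in each such pair that member must be the probe. So $(i,r)$ is bad with probability at most $T^22^{-n_r/8}$. These events are independent for different $(i,r)$. Let $X$ be the sum of $n_r$ over all bad $(i,r)$. Since $\frac{\ln2}{8}-\frac1{16}>\frac1{64}$,
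$$
\E e^{X/16}\le\prod_{i,r}\big(1+T^22^{-n_r/8}e^{n_r/16}\big)\le(1+T^2e^{-\Lambda})^{K\bar r}\le e .
$$
Thus $\Pp[X>16\lambda]\le e^{1-\lambda}$. With high probability, $X\le16\lambda$ for every $F\in\mathcal C$.

Now choose $F$ that approximates the actual signs on the whole epoch, with error $\theta_J/8$. By Lemma \ref{lem:active}, every worker has $G_\psi(I)\le2\theta_J$ on its phase $I$. So every completed phase is bad for $F$, and the sum of $n_r$ over completed phases is at most $16\lambda$. In particular, no phase $\bar r$ is completed.

By Lemma \ref{lem:levels}, at most $24\lambda$ kernels are open. A current phase is either a first phase or twice the size of its completed predecessor. Hence at most $48p\lambda+32\lambda$ workers, and as many probes, are in use.

(b) Call the period before kernel $i$ opens its phase $0$, and regard its $p$ features in $A_J$ as the probes of that phase. Fix $i$ and $r\ge0$. Consider a modified run, with the same randomness, in which phase $r$ of kernel $i$ never ends. In that run the probes of this phase influence no play. They are therefore independent of the signs and of the start of the phase.

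Let $I_t$ be the phase up to round $t$. By \eqref{eq:anti} and Hoeffding's inequality, except with probability $e^{-2^rp/32}\le e^{-\Lambda}$, at least one eighth of the probes satisfy
\begin{equation}\label{eq:witness}
\|\mathbf G_i(I_t)\|\le2\sqrt\Lambda\,\big(G_\psi(I_t)+2\theta_J\big).
\end{equation}
Take a union bound over $i,r,t$.

The real run agrees with the modified one until the phase ends. Let $t$ be a round after which the phase has not ended. If $r\ge1$, fewer than one eighth of the probes exceed $3\theta_J$, so \eqref{eq:witness} gives $\|\mathbf G_i(I_t)\|\le10\sqrt\Lambda\,\theta_J$. If $r=0$, no probe has fired. Lemma \ref{lem:counter}(a) then gives $G_\psi(I_t)\le(2a_J+2)\theta_J$ for all of them, and $\|\mathbf G_i(I_t)\|=O(\Lambda^{3/2}\theta_J)$.

The last round of a phase adds at most $1$ to the norm. The phases $0,\ldots,\bar r$ cover the epoch and $\bar r\le\Lambda$, so the triangle inequality gives (b). \qed

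\section{Proof of Theorem \ref{thm:balance}}

There are at most $T$ epochs. So the lemmas hold in all of them with probability at least $1-3Te^{-\Lambda/2}\ge1-T^{-2}$. Assume this event.

The player stores $m$, $q_0$ and the charges of the current blocks. It also stores one record for each nonzero counter, fired feature, worker and probe in use. By Lemmas \ref{lem:levels} and \ref{lem:phases}, there are $O(\Lambda^3\lambda)=O(\Lambda^5b^2)$ records. Each holds a table index and a multiple of $1/(mb)$ of polynomial size; note that $m\le\max\{\Lambda,T\}$. The total is $O(\Lambda^6b^2)$ bits, which is less than $S$ for large $C_1$. Outside the event, the player plays $0$ forever if its memory would overflow.

Let $P=8^J\Lambda=O(\Lambda^8\bar K)$, so that $\theta_J=Pm$. By Lemmas \ref{lem:active} and \ref{lem:phases}, an epoch with parameter $m$ contributes $O(\Lambda^{3/2}Pm)$ to each quantity in the theorem.

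If no epoch is completed, then $V/\Lambda<P\Lambda$, and each quantity is at most $V\le\Lambda\sqrt{PV}$. Otherwise, let $m$ belong to the last completed epoch. The contributions form a geometric series with sum $O(\Lambda^{3/2}Pm)$. Completion means that $Pm\le V/m+W/b$, which implies $Pm\le\sqrt{PV}+W/b$. Since $1/b=O(\Lambda^3/\sqrt S)$, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:hinge}}

If $S<C_1\Lambda^8$, always predicting $0$ has regret at most $UT=\tilde O(UT/\sqrt S)$. Otherwise let
$$
\Psi=\Gamma\big(\sqrt{\bar KV}+W/\sqrt S\big),\qquad\Gamma=O(\Lambda^7).
$$
We choose $\Gamma$ so that $\Psi$ exceeds the bound of Theorem \ref{thm:balance} for a player with $S$ bits, and also for one with $\lfloor S/R\rfloor$ bits under Assumption \ref{ass:S}. For large $C_2$, that assumption gives $24U\Gamma\le\sqrt S$ and $\lfloor S/R\rfloor\ge C_1\Lambda^8$.

Let $\mathcal G$ be the event of Theorem \ref{thm:balance}. On $\mathcal G$, every $f\in\mathbb F$ satisfies
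$$
\Big|\sum_tg_tf(x_t)\Big|=\Big|\sum_i\langle f_i,\mathbf G_i([T])\rangle\Big|\le U\Psi.
$$
Since $\xi_t$ is independent of $\hat y_t$, and $|\hat y_t-f(x_t)|\le3U$,
\begin{equation}\label{eq:linear}
\E\sum_t\bar g_t(\hat y_t-f(x_t))=\E\sum_tg_t(\hat y_t-f(x_t))\le3U\,\E[\Psi\,\I_{\mathcal G}]+3U .
\end{equation}
By convexity, $\ell(\hat y_t,y_t)-\ell(f(x_t),y_t)\le\gamma_t(\hat y_t-f(x_t))$. When $\bar g_t\ne\gamma_t$, the right side is negative and $\bar g_t=0$. So \eqref{eq:linear} bounds $\E[\Reg(f)]$. With zero hints, $W=V\le T$, which proves the first claim.

For the hinge loss, $g_t=-y_t|g_t|$, and $1\le\ell(f'(x_t),y_t)+y_tf'(x_t)$ for every $f'\in\mathbb F$. Multiply by $|g_t|$ and sum over $t$. On $\mathcal G$ this gives
$$
V\le L^*+U\Psi\le L^*+\frac V4+U^2\Gamma^2\bar K+\frac V4 .
$$
So $V\le2L^*+2U^2\Gamma^2\bar K$. Substitute this in \eqref{eq:linear} and use $U\Gamma\le\sqrt S$. \qed

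\section{Proof of Theorem \ref{thm:hingelb}}

By conditioning on $\omega$, we may assume that the algorithm is deterministic. It suffices to give an instance for each term. An instance with fewer than $T$ rounds is padded with an example on which $f$ has zero loss, which cannot decrease the regret. An instance with one kernel uses $K$ copies of it.

Let $v_t=\E[y_t\mid M_{t-1},x_t]$. The expected hinge loss in round $t$ is at least $1-\E|v_t|$. We use $\phi$, $X_w$, $X$ and $c_0$ from Section \ref{sec:aux}.

\paragraph{Case 1: the terms $U^2$ and $U\sqrt L$.}
Present points with orthonormal feature vectors and independent fair labels. The learner loses at least $1$ per round in expectation. With $\min\{T,\lfloor U^2\rfloor\}$ points, the competitor $f(x_t)=y_t$ has zero loss. With $L\ge1$ points, take $f(x_t)=y_t\min\{1,U/\sqrt{2L}\}$, and $f=1$ on one more orthogonal point used for padding. Then $\|f\|^2\le U^2/2+1\le U^2$, and the regret is at least $\min\{L,U\sqrt{L/2}\}$.

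\paragraph{Case 2: the term $U^2K/S$.}
Let $H$ be $0$ below $0.5$, $1$ above $0.6$, and linear in between. Apply Lemma \ref{lem:search} with
$$
\chi=H/\E H(X)-1,\qquad\rho=10/c_0,\qquad N=\lfloor U^2/4\rfloor.
$$
Almost surely $yX_w(z^i)>0.5$, so $f=2X_w(z^i)\in\mathbb H_i$ has zero loss. For an absolute constant $c>0$, we have $\E|v_t|\le1/2$ whenever $t\le cU^2K/S$. The regret is at least $\frac12\min\{T,\lfloor cU^2K/S\rfloor\}$. If the floor is zero, Case 1 covers this term.

\paragraph{Case 3: the term $U\sqrt{KL/S}$.}
Let $L\ge1$. Apply Lemma \ref{lem:search} for $L$ rounds with $\chi=\rho\cdot\clip$, where
$$
a=\big(2\ln(144LS/c_0^2)\big)^{-1/2},\qquad N=\lfloor U^2/a^2\rfloor,\qquad
\rho=\min\Big\{1,\frac{c_0a}{18}\sqrt{\frac{KN}{LS}}\Big\}.
$$
Then $\E|v_t|\le c_0\rho a/2$. Also $a\sqrt N\ge U/\sqrt2\ge1$, so $\rho\ge c_0/(18\sqrt{LS})$.

Take $f=aX_w(z^i)\in\mathbb H_i$. Since $(1-yf)^+\le1-yf+(|f|-1)^+$, its expected loss per round is at most
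$$
1-c_0\rho a+\int_1^\infty2e^{-s^2/(2a^2)}\,ds\le1-c_0\rho a+2a^2e^{-1/(2a^2)}\le1-\tfrac34c_0\rho a .
$$
The regret is at least $c_0\rho aL/4=\Omega(a\min\{L,U\sqrt{KL/S}\})$. For padding use $y=1$ and $z^i=\frac{\pi}{2}w$, where $f=a\sqrt N\ge1$.

\paragraph{Case 4: the term $UL/\sqrt S$.}
Let $N=\lceil CS\ln(2S)\rceil$ for a large absolute constant $C$. By the central limit theorem, $\Pp[X\ge3]\ge c_1$ for an absolute $c_1\in(0,1)$ and all large $N$. Let $H$ be $0$ below $2-c_1/2$, $1$ above $2$, and linear in between.

Draw $w$ uniformly. For $L$ rounds, draw a standard Gaussian $z\in\mathbb R^N$, and give it the label $-1$ with probability $H(X_w(z))$. By symmetry and Chebyshev's inequality, $\mu=\E H(X)\le\Pp[X>1]\le1/4$.

Use the kernel $\frac12(1+\langle\phi(z),\phi(z')\rangle)$ and the competitor
$$
f=1-s(X_w-2),\qquad s=\min\{1/8,\ U/(4\sqrt N)\}.
$$
Then $\|f\|^2\le2(1+2s)^2+2s^2N\le U^2$. A positive example has $X_w<2$, so $f$ has zero loss on it; this also provides the padding. On a negative example the loss is at most $2+sc_1/2$, and it is at most $2-s$ if $X_w\ge3$. So $f$ has expected loss at most $2\mu-sc_1/2$ per round.

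Now fix $t$ and a value $\sigma$ of $M_{t-1}$ that has probability $p_\sigma\ge2^{-S}/N$. The remaining values have total probability at most $1/N$. Given $\sigma$ and $x_t=z$, the label is $-1$ with probability
$$
q(z)=\E\big[H(X_w(z))\mid M_{t-1}=\sigma\big].
$$
The Gaussian mean of $q$ is $\mu$. By \eqref{eq:cond}, applied to the Rademacher sum $\langle w,\phi(z)-\phi(z')\rangle$,
$$
|q(z)-q(z')|\le\frac2{c_1}\sqrt{\frac{2\ln(2/p_\sigma)}{N}}\,\|z-z'\| .
$$
Gaussian concentration now gives, for large $C$,
$$
\Pp[q(z)>1/2]\le\exp\Big(-\frac{c_1^2N}{256\ln(2^{S+1}N)}\Big)\le\frac1N .
$$
The conditional loss of the learner is at least $2\min\{q,1-q\}\ge2q-2\I_{q>1/2}$. So its expected loss is at least $2\mu-4/N$. For large $C$ we have $4/N\le sc_1/4$. The regret is therefore at least
$$
sc_1L/4=\Omega\big(\min\{L,\ UL/\sqrt{S\ln(2S)}\}\big). \qquad\qed
$$

\section{Proof of Theorem \ref{thm:smooth}}

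Fix $f\in\mathbb F$ and let $g_t^*=\ell'(f(x_t),y_t)$. Consider one player and one round, omit the indices, and let $d=|\bar g-g^*|$. We claim that
\begin{equation}\label{eq:curv}
\ell(\hat y)-\ell(f)\le\bar g(\hat y-f)-\frac{d^2}{2\beta},
\end{equation}
with $\beta=1$ in general, and with $\beta=|g^*|+d$ for the logistic loss.

If $\bar g=\ell'(\hat y)$, this is the standard inequality for a convex function whose derivative is $\beta$-Lipschitz between $f$ and $\hat y$. For the logistic loss, $\ell''\le|\ell'|\le|g^*|+d$ on that segment.

Otherwise $\bar g=0$ and $d=|g^*|$. By symmetry, assume $\hat y=2U$ and $\ell'(2U)<0$. Then $\ell$ decreases on $[f,2U]$, an interval of length at least $1$. So $\ell(f)-\ell(\hat y)\ge\int_0^1|\ell'(f+s)|\,ds$. The integrand is at least $(d-s)^+$, and at least $de^{-s}$ for the logistic loss. The integral is thus at least $d^2/2$ and $d/2$ respectively, which proves \eqref{eq:curv}.

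For $\eta\in(0,1]$ we have
$$
\frac{d^2}{2\beta}\ge\eta d-\frac{\eta^2\beta}2\ge\frac{\eta d}2-\frac{\eta^2\zeta}2,
$$
where $\zeta=1$ in general and $\zeta=|g^*|\le\ell(f)$ for the logistic loss. In both cases $\sum_t|g_t^*|\le\sum_t\zeta_t\le Z$.

Let $D_r=\E\sum_t|\bar g_t^r-g_t^*|$, so that $D_0\le\min\{Z,T\}$. Condition on the $\xi_t$ and on the randomness of players $1,\ldots,r-1$. The hints of player $r$ are then fixed, so Theorem \ref{thm:balance}, and hence \eqref{eq:linear}, apply to it. Because $\xi_t$ is shared, $\Pp[g_t^r\ne g_t^{r-1}]\le\E|\bar g_t^r-\bar g_t^{r-1}|$. So for player $r$,
$$
\E W\le D_r+D_{r-1},\qquad\E V\le D_r+Z .
$$
By \eqref{eq:linear}, \eqref{eq:curv} and Jensen's inequality, its expected regret is at most
$$
3U\Gamma\Big(\sqrt{\bar KZ}+\sqrt{\bar KD_r}+\frac{D_r+D_{r-1}}{\sqrt S}\Big)+3U-\frac{\eta D_r}2+\frac{\eta^2Z}2 .
$$
Choose
$$
\eta=\max\big\{24U\Gamma/\sqrt S,\ \min\{1,(U^2\bar K/Z)^{1/4}\}\big\}\le1.
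$$
Since $3U\Gamma\sqrt{\bar KD_r}\le\eta D_r/8+18U^2\Gamma^2\bar K/\eta$, the expected regret of player $r$ is at most
$$
A-\frac{\eta D_r}4+\frac{\eta D_{r-1}}8,\qquad
A=3U\Gamma\sqrt{\bar KZ}+\frac{18U^2\Gamma^2\bar K}\eta+\frac{\eta^2Z}2+3U .
$$
Average with the weights $\alpha_r$. As $\alpha_{r+1}=2\alpha_r$, the terms in $D_r$ telescope. By convexity,
$$
\E[\Reg(f)]\le A+\alpha_1D_0\le A+1.
$$
Finally, $U^2\bar K/\eta\le U^2\bar K+U\sqrt{\bar KZ}$ and $\eta^2Z\le576U^2\Gamma^2Z/S+U\sqrt{\bar KZ}$. \qed

\section{Proof of Theorem \ref{thm:smoothlb}}

Again fix $\omega$. The logistic loss satisfies $\ell(u,y)\le\ln2-yu/2+u^2/8$. The expected loss of the learner in round $t$ is at least the conditional entropy of $y_t$ given $(M_{t-1},x_t)$.

\paragraph{Case 1: the term $U\sqrt T$.}
Use $T$ orthonormal points with fair labels, and $f(x_t)=ay_t$ with $a=\min\{1,U/\sqrt T\}$. The regret is at least $3aT/8$.

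\paragraph{Case 2: the term $U^2T/S$.}
Let $a=\min\{1,U^2/(8S)\}$ and $N=\lfloor U^2/a^2\rfloor$. Give $N$ orthonormal points independent fair labels once, and present a uniformly random one in each round. The $N$ labels have entropy at least $(N-S)\ln2$ given the state. By subadditivity, the learner loses at least $\ln2-S/N\ge\ln2-a/4$ per round. The competitor that equals $a$ times the label loses at most $\ln2-3a/8$. The regret is at least $aT/8$.

\paragraph{Case 3: the term $U\sqrt{KT/S}$.}
Apply Lemma \ref{lem:search} with
$$
\chi=\rho\cdot\clip,\qquad\rho^2=\min\Big\{1,\frac{c_0^2U}{52}\sqrt{\frac K{TS}}\Big\},\qquad N=\lfloor U^2/\rho^2\rfloor.
$$
The competitor $f=c_0\rho X_w(z^i)\in\mathbb H_i$ has expected loss at most $\ln2-\frac38c_0^2\rho^2$ per round. The conditional entropy is at least $\ln2-\E v_t^2$. Since $|v_t|\le\rho$,
$$
\E v_t^2\le9\rho^3\sqrt{\frac{TS}{KN}}\le\frac{13\rho^4}{U}\sqrt{\frac{TS}K}\le\frac{c_0^2\rho^2}4 .
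$$
The regret is at least $c_0^2\rho^2T/8$. \qed

\section{Auxiliary Lemmas}\label{sec:aux}

\begin{lemma}[Cover]\label{lem:cover}
Fix the instances, the hints, $m$, a number $a\in[0,\Lambda/2]$, and $\theta>0$. There is a set $\mathcal C$ of at most $e^{\lambda-\Lambda}$ functions $F(I,\psi)$, not depending on the table, with the following property. For every table, every $g\in\{-1,0,1\}^T$ and every interval $Y$ with $e(Y)\le2\theta$, some $F\in\mathcal C$ satisfies
$$
|G_\psi(I)-ae(I)-F(I,\psi)|\le\theta/8
$$
for all intervals $I\subseteq Y$ and all $\psi$ in the table.
\end{lemma}

\begin{proof}
For $\sigma\in\{-1,0,1\}\setminus\{h_t\}$, let
$$
\delta_{t,\sigma}(\psi)=(\sigma-h_t)\psi(x_t)-a\Big(\frac{|\sigma|-|h_t|}m+\frac1b\Big)\in[-3,3].
$$
Then
$$
G_\psi(I)-ae(I)=\sum_{t\in I}\Big(h_t\psi(x_t)-\frac{a|h_t|}m\Big)+\sum_{t\in I:\,g_t\ne h_t}\delta_{t,g_t}(\psi).
$$
The first sum does not depend on $g$. At most $2\theta b$ rounds of $Y$ have $g_t\ne h_t$.

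Draw $n=4608\Lambda b^2$ independent samples. Each equals $(t,g_t)$ with probability $1/(2\theta b)$ for every such round $t$, and is blank otherwise. Define $F(I,\psi)$ as the first sum plus $2\theta b/n$ times the sum of $\delta_{t,\sigma}(\psi)$ over the samples $(t,\sigma)$ with $t\in I$. This is an unbiased estimate. For fixed $I$ and $\psi$, Hoeffding's inequality bounds the probability of an error above $\theta/8$ by
$$
2\exp\Big(-\frac{2n}{36(16b)^2}\Big)=2e^{-\Lambda}.
$$
Since $2T^2n_{\rm tab}e^{-\Lambda}<1$, some outcome works for all $I$ and $\psi$. The function $F$ is determined by the list of samples. Over all $g$ and $Y$, there are at most $(2T+1)^n=e^{\lambda-\Lambda}$ such lists.
\end{proof}

The lower bounds use two standard facts. The first is Gaussian concentration \cite[Theorems 5.5 and 5.6]{BLM}. If $F$ is a $\nu$-Lipschitz function of a standard Gaussian vector, then $\E e^{s(F-\E F)}\le e^{s^2\nu^2/2}$ for all $s$, and $\Pp[F-\E F\ge s]\le e^{-s^2/(2\nu^2)}$ for $s>0$. The second follows from Jensen's inequality. If $\E e^{sF}\le e^{s^2\nu^2/2}$ for all $s$, then for every event $A$ of positive probability,
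\begin{equation}\label{eq:cond}
\E[F\mid A]\le\nu\sqrt{2\ln(1/\Pp[A])},\qquad\E[|F|\mid A]\le\nu\sqrt{2\ln(2/\Pp[A])}.
\end{equation}

For $z\in\mathbb R^N$ and $w\in\{-1,1\}^N$, let
$$
\phi(z)=N^{-1/2}(\sin z_1,\ldots,\sin z_N),\qquad X_w(z)=\langle w,\phi(z)\rangle .
$$
The map $\phi$ is $N^{-1/2}$-Lipschitz and $\|\phi\|\le1$. For standard Gaussian $z$, the law of $X=X_w(z)$ is symmetric and does not depend on $w$. It satisfies
$$
\E e^{sX}\le e^{s^2/2},\qquad\E X^2=\frac{1-e^{-2}}2\in(0.43,0.44),\qquad\E X^4\le3.
$$
By the Paley--Zygmund inequality, there is an absolute $c_0\in(0,1)$ with $\Pp[X\ge0.6]\ge c_0$ and $\E[X\clip(X)]\ge c_0$.

Consider instances $x=(z^1,\ldots,z^K)\in\mathbb R^{KN}$ and the kernels $\kappa_i(x,\tilde x)=\langle\phi(z^i),\phi(\tilde z^i)\rangle$. The function $X_w(z^i)$ has norm at most $\sqrt N$ in $\mathcal H_i$. Under $\Pp_0$, let $x$ be standard Gaussian and let $y$ be an independent fair sign.

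\begin{lemma}[Search]\label{lem:search}
Let $\chi\ge-1$ be $\rho$-Lipschitz, with $|\chi|\le\rho$ and $\E\chi(X)=0$. Draw $\vartheta=(i,w)$ uniformly from $[K]\times\{-1,1\}^N$. Given $\vartheta$, draw the examples independently with density $1+\chi_\vartheta$ relative to $\Pp_0$, where $\chi_\vartheta(x,y)=\chi(yX_w(z^i))$. For every deterministic $S$-bit algorithm, $v_t=\E[y_t\mid M_{t-1},x_t]$ satisfies
$$
\E|v_t|\le9\rho^2\sqrt{\frac{tS}{KN}} .
$$
\end{lemma}

\begin{proof}
Let $r_\tau=\E_0[\chi_\vartheta(x_\tau,y_\tau)\mid M_{\tau-1},M_\tau]$. We first bound its mean square over $\vartheta$.

For any function $\beta$ with $\E_\vartheta\beta(\vartheta)^2=1$, let $F=\E_\vartheta[\beta(\vartheta)\chi_\vartheta]$. For each $y$, the function $F(\cdot,y)$ has mean zero. By Cauchy--Schwarz,
$$
|F(x,y)-F(\tilde x,y)|^2\le\frac{\rho^2}K\sum_{i=1}^K\|\phi(z^i)-\phi(\tilde z^i)\|^2\le\frac{\rho^2}{KN}\|x-\tilde x\|^2 .
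$$
Fix $M_{\tau-1}$ and a next state $\sigma$, of conditional probability $p_\sigma>0$ under $\Pp_0$. Apply Gaussian concentration and \eqref{eq:cond}, and take the supremum over $\beta$. This gives $\E_\vartheta r_\tau^2\le2\rho^2\ln(1/p_\sigma)/(KN)$. The next state has entropy at most $S$, so
$$
\E_\vartheta\E_0r_\tau^2\le\frac{2\rho^2S}{KN}.
$$

For fixed $\vartheta$, the likelihood ratio of $(M_1,\ldots,M_n)$ is the $\Pp_0$-martingale $\Pi_n=\prod_{\tau\le n}(1+r_\tau)$. Stop it at the first $n$ with $|\Pi_n-1|>1/2$, or at $t-1$ if that is earlier. Call the stopped value $\Pi^*$. Orthogonality of the increments gives $\E_0(\Pi^*-1)^2\le\frac94\sum_{\tau<t}\E_0r_\tau^2$. Also $(1-\Pi_{t-1})^+\le2|\Pi^*-1|$. So the total variation distance between the laws of $M_{t-1}$ under $\vartheta$ and under $\Pp_0$ has mean, over $\vartheta$, at most $3\rho\sqrt{2tS/(KN)}$.

Finally, let $s(M_{t-1},x_t)$ be the sign of $v_t$. Then $\E|v_t|$ is the expectation, over $\vartheta$ and $M=M_{t-1}$, of
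$$
\E_{(x,y)\sim\Pp_0}\big[y\,s(M,x)\,\chi_\vartheta(x,y)\big]\in[-\rho,\rho].
$$
If $M$ had its law under $\Pp_0$, independently of $\vartheta$, this expectation would vanish, because $\E_\vartheta\chi_\vartheta(x,y)$ does not depend on $y$. Changing the law of $M$ costs at most $2\rho$ times the total variation distance. Since $6\sqrt2<9$, the lemma follows.
\end{proof}

\end{document}
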